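# A Short Proof of the Confidence Intervals for Sparse Approximation Methods in Kernel-Based Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse approximations make kernel ridge regression and Gaussian process models usable on large datasets. Vakili, Scarlett, Shiu and Bernacchia (2022) showed that the approximate posterior variance yields valid confidence intervals, and derived regression and regret bounds from them. We give a short, self-contained proof of their confidence theorem. It rests on one reproducing identity for the approximate posterior covariance, which is verified by multiplying a matrix by its inverse. Applied to the unknown function, the identity gives the prediction error, and applied to the covariance itself, it gives the variance. The Cauchy–Schwarz inequality then yields the theorem under the original assumptions, with a strictly smaller width multiplier. The same identity gives the uniform intervals and the regression and regret bounds, and lets us correct a variance comparison used in the original proofs of the latter two.

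## 1. Introduction

Kernel-based models return both a prediction and a measure of its uncertainty, and many algorithms for data collection and optimization depend on having the two together. With $n$ observations, the standard exact computation takes $\mathcal O(n^3)$ operations. A model supported on $m$ inducing points needs only $\mathcal O(nm^2)$. This construction is called the Nyström method in kernel ridge regression (Williams & Seeger, 2001), and the sparse variational approximation for Gaussian processes (GPs; Titsias, 2009).

It is then natural to ask whether the approximate variance still controls the error of the approximate prediction. Vakili, Scarlett, Shiu and Bernacchia (2022), henceforth VSSB, proved that it does. Their main theorem (VSSB, Theorem 3.5) concerns a function of norm at most $C_k$ in a reproducing kernel Hilbert space (RKHS), observed under $R$-sub-Gaussian noise. It provides one-sided confidence bounds $\bar\mu_n(x)\pm\beta(\delta)\bar\sigma_n(x)$ at level $1-\delta$, where

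$$
\beta(\delta)=\Big(2+\frac{\sqrt{\lambda_{\max}}}{\tau}\Big)C_k+\frac R\tau\sqrt{2\log(1/\delta)}. \tag{1}
$$

Here $\tau^2$ is the regularization parameter, and $\lambda_{\max}$ is the spectral norm of the error in the kernel matrix.

**Contributions and paper structure.** Section 2 fixes the notation. In Section 3, we state the reproducing identity (Theorem 3.1) and the confidence theorem (Theorem 3.5), whose multiplier is at most $\beta(\delta)-C_k$. *The whole proof of this theorem consists of Appendices A and B.* Starting from the defining formulas, it uses only the reproducing property, the Cauchy–Schwarz inequality and a scalar Chernoff bound.

The rest of the paper shows that this route also delivers the other results of VSSB. Corollary 3.7 gives intervals that hold uniformly on continuous domains. Sections 4 and 5 give the bounds for regression and optimization.

### 1.1 Related Work

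**The original proof.** VSSB first split the approximate variance into the variances of two exact GP models, in line with Wild et al. (2021). This step and the matching formula for the mean use the Woodbury and push-through identities. They then import worst-case characterizations of the two exact variances from Kanagawa et al. (2018) and Vakili et al. (2021). Finally, they bound four error terms, passing between the original RKHS and two auxiliary ones. Altogether, the argument uses an intermediate theorem and seven lemmas.

We keep two of their steps: the Chernoff bound, and the estimate of the interpolation residual through $\lambda_{\max}$. The exact models, both inversion identities, both worst-case characterizations and both auxiliary spaces are replaced by Theorem 3.1.

**Feature-space proofs.** Calandriello et al. (2019) proved confidence bounds for Nyström models under adaptive sampling, where the width carries an additional log-determinant factor; see also Chowdhury & Gopalan (2021). Their method rewrites the approximate statistics in terms of the inverse of a projected, regularized covariance operator $A$, and estimates the errors in the associated weighted norms. This is the closest antecedent of our identity, which in their language is the weak form of $A\,\bar k_n(x,\cdot)=\tau^2k(x,\cdot)$. Our observation is that this weak form can be checked directly and is all that the proof needs. The operator never has to be constructed or inverted.

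**Exact models.** Representing an error functional in a Hilbert space and applying Cauchy–Schwarz is the classical method of optimal recovery (Golomb & Weinberger, 1959). For exact GPs, the analogue of our variance formula (5) is Proposition 1 of Vakili et al. (2021). A multiplier in root-sum-of-squares form appears in Lahr et al. (2025), for exact regression under noise of bounded energy.

**Regression and optimization.** Our applications use established arguments. The information gain bound is due to Srinivas et al. (2010), the analysis of maximum-variance sampling to Vakili et al. (2021), and the batch elimination argument to Li & Scarlett (2022). VSSB adapted these to sparse models.

## 2. Exact and Sparse Kernel-Based Models

This section collects the definitions of the exact and approximate statistics.

### 2.1 Exact Regression

Let $k$ be a positive definite kernel on $\mathcal X\subset\mathbb R^d$, with $k_{\max}=\sup_xk(x,x)\in(0,\infty)$. Its RKHS $\mathcal H_k$ has the reproducing property $\langle g,k(x,\cdot)\rangle=g(x)$. We write $\|\cdot\|$ for the RKHS norm and $|\cdot|$ for the Euclidean norm.

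For points $X=(x_1,\dots,x_n)$, let $g_X=[g(x_i)]_i$ and $k_X(x)=[k(x,x_i)]_i$ be column vectors. Kernel matrices are written $k_{XX}$, $k_{XZ}$, and so on. The observations are $Y=f_X+E$, where $E=[\epsilon_i]_i$ is the noise. For $\tau>0$, the exact regression weights, posterior covariance and posterior variance are

$$
W(x)=(k_{XX}+\tau^2I)^{-1}k_X(x),\qquad k_n(x,x')=k(x,x')-W(x)^\top k_X(x'),\qquad \sigma_n^2(x)=k_n(x,x).
$$

These exact quantities are needed only from Section 4 onward.

### 2.2 Sparse Approximation

Let $Z=(z_1,\dots,z_m)$ be the inducing points. As usual, $k_{ZZ}$ is taken to be invertible, with redundant points discarded. Define

$$
\rho(x,x')=k(x,x')-k_Z(x)^\top k_{ZZ}^{-1}k_Z(x'),\qquad M=\tau^2k_{ZZ}+k_{ZX}k_{XZ}.
$$

The approximate statistics studied by VSSB are

$$
\begin{aligned}
\bar\mu_n(x)&=V(x)^\top Y, & V(x)&=k_{XZ}M^{-1}k_Z(x),\\
\bar\sigma_n^2(x)&=\bar k_n(x,x), & \bar k_n(x,x')&=\rho(x,x')+\tau^2k_Z(x)^\top M^{-1}k_Z(x').
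\end{aligned}\tag{2}
$$

**Other notation.** We write $\lambda_{\max}$ for the largest eigenvalue of $\rho_{XX}$. The interpolant of a function $g$ at the inducing points is $\tilde g(\cdot)=k_Z(\cdot)^\top k_{ZZ}^{-1}g_Z$.

## 3. Confidence Intervals for Sparse Kernel-Based Regression

We first state the identity on which our analysis is built, and then turn to the intervals.

### 3.1 A Reproducing Identity for the Approximate Covariance

Let $h_x=\bar k_n(x,\cdot)$. This function is a finite linear combination of kernel sections, so it belongs to $\mathcal H_k$.

**Theorem 3.1.** *For all $x\in\mathcal X$ and $g\in\mathcal H_k$,*

$$
g(x)=\langle g,h_x\rangle+V(x)^\top\tilde g_X, \tag{3}
$$

*and*

$$
(\tilde h_x)_X=\tau^2V(x). \tag{4}
$$

*In particular, the choice $g=h_x$ gives*

$$
\bar\sigma_n^2(x)=\|h_x\|^2+\tau^2|V(x)|^2. \tag{5}
$$

By (3), if the sparse predictor were given the values $\tilde f_X$, its error would be exactly $\langle f,h_x\rangle$. The actual data differ from $\tilde f_X$ by the interpolation residual and the noise, both of which enter through $V(x)$. Equation (5) shows that the variance controls $h_x$ and $V(x)$ jointly. Appendix A contains the proof.

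**Remark 3.2.** The three-term decomposition in VSSB, Theorem 3.2, also follows, although we do not need it. Let $\mathcal S$ be the span of the $k(z_j,\cdot)$, which is the RKHS of $k-\rho$. Since $g-\tilde g$ vanishes on $Z$, the interpolant $\tilde g$ is the orthogonal projection of $g$ onto $\mathcal S$. Thus $\|h_x\|^2=\|\rho(x,\cdot)\|^2+\|\tilde h_x\|^2$. The function $\rho(x,\cdot)$ represents the error $g(x)-\tilde g(x)$ on $\mathcal H_k$. By (3), $\tilde h_x$ represents the error $g(x)-V(x)^\top g_X$ on $\mathcal S$. Their norms are therefore the two worst-case errors in that decomposition.

### 3.2 The Confidence Intervals

Our assumptions are those of VSSB.

**Assumption 3.3.** The unknown function satisfies $f\in\mathcal H_k$ and $\|f\|\le C_k$, where $C_k>0$.

**Assumption 3.4.** The variables $\epsilon_i$ are independent, and there is $R>0$ such that $\mathbb E[e^{\eta\epsilon_i}]\le e^{\eta^2R^2/2}$ for every $i$ and every $\eta\in\mathbb R$.

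**Theorem 3.5.** *Let Assumptions 3.3 and 3.4 hold, and let $(X,Z)$ be independent of $E$. Fix $x\in\mathcal X$ and $\delta\in(0,1)$. Then each of the inequalities*

$$
f(x)\le\bar\mu_n(x)+\beta_*(\delta)\bar\sigma_n(x),\qquad f(x)\ge\bar\mu_n(x)-\beta_*(\delta)\bar\sigma_n(x)
$$

*has probability at least $1-\delta$, where*

$$
\beta_*(\delta)=\sqrt{C_k^2+\frac1{\tau^2}\Big(C_k\sqrt{\lambda_{\max}}+R\sqrt{2\log(1/\delta)}\Big)^2}.
$$

Since $\sqrt{a^2+b^2}\le a+b$ for $a,b\ge0$, we have $\beta_*(\delta)\le\beta(\delta)-C_k$. The theorem therefore implies that of VSSB. We prove it in Appendix B. Appendix C treats light-tailed noise and shows that the deterministic part of the argument is sharp.

On a finite domain, a union bound makes the intervals simultaneous in $x$. For continuous domains, we use Assumption 3.6 of VSSB. We make its radius explicit, since both their proof and ours apply it at a radius larger than $C_k$.

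**Assumption 3.6.** There is a constant $c$ with the following property. For every $n\in\mathbb N$ and $D\ge C_k$, some set $\mathbb X\subset\mathcal X$ of at most $c(nD)^d$ points satisfies $g(x)-g([x])\le1/n$ whenever $x\in\mathcal X$ and $\|g\|\le D$. Here $[x]$ denotes a point of $\mathbb X$ nearest to $x$.

**Corollary 3.7.** *In the setting of Theorem 3.5, suppose that Assumption 3.6 also holds, and set*

$$
D=C_k\Big(1+\frac{\sqrt n\,k_{\max}}\tau\Big)+\frac R\tau\sqrt{2n\log(4n/\delta)},\qquad \Gamma_n(\delta)=c(nD)^d.
$$

*For each choice of sign, with probability at least $1-\delta$,*

$$
\pm\big(f(x)-\bar\mu_n(x)\big)\le\beta_*\Big(\frac{\delta}{2\Gamma_n(\delta)}\Big)\bar\sigma_n(x)+\frac1n\qquad\text{for all }x\in\mathcal X.
$$

Corollary 3.7 of VSSB has the same $\Gamma_n$, with $\beta$, $\bar\sigma_n+2/\sqrt n$ and $2/n$ in place of our $\beta_*$, $\bar\sigma_n$ and $1/n$. Our proof, in Appendix D, discretizes only the noise term. It needs neither a bound on $\|\bar\mu_n\|$ nor a continuity estimate for $\bar\sigma_n$.

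### 3.3 Choosing the Inducing Points

The results above hold for arbitrary inducing points. For the applications, call a selection rule *$\delta'$-accurate* if it uses only $X$ and fresh internal randomness, and for every $X$ achieves $\lambda_{\max}\le\tau^2$ with probability at least $1-\delta'$.

VSSB use the recursive ridge leverage score sampler of Musco & Musco (2017, Theorem 7), which has the following guarantee. Let $\delta'\in(0,1/32)$ and $d_{\rm eff}=\max\{1,\operatorname{tr}(k_{XX}(k_{XX}+\tau^2I)^{-1})\}$. With probability at least $1-\delta'$, the sampler takes $\mathcal O(nm^2)$ time and returns $m=\mathcal O(d_{\rm eff}\log(d_{\rm eff}/\delta'))$ points with $\lambda_{\max}\le\tau^2$. Larger values of $\delta'$ are covered by running it with a smaller parameter. Our proofs use only the accuracy property.

The rates below involve the maximal information gain

$$
\gamma_k(n)=\sup_{X\in\mathcal X^n}\tfrac12\log\det(I+\tau^{-2}k_{XX}).
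$$

Since $u/(1+u)\le\log(1+u)$ for $u\ge0$, the trace above is at most $2\gamma_k(n)$. Hence $m=\tilde{\mathcal O}(\gamma_k(n))$ inducing points suffice, where $\tilde{\mathcal O}$ hides logarithmic factors.

## 4. Sparse Regression with Maximum-Variance Sampling

We now recover the uniform convergence rates of VSSB, treating finite and continuous domains together. Either $\mathcal X$ is finite and we set

$$
w_n(x,\delta)=\beta\Big(\frac\delta{|\mathcal X|}\Big)\bar\sigma_n(x),\qquad \ell_n(\delta)=\log\frac{2|\mathcal X|}\delta,
$$

or Assumption 3.6 holds and we set

$$
w_n(x,\delta)=\beta\Big(\frac\delta{2\Gamma_n(\delta)}\Big)\Big(\bar\sigma_n(x)+\frac2{\sqrt n}\Big)+\frac2n,\qquad \ell_n(\delta)=d\log\frac{2n}\delta.
$$

These are the half-widths used by VSSB. We keep them so that Section 5 analyzes exactly their algorithm. By Section 3.2, each of the bounds $\pm(f-\bar\mu_n)\le w_n(\cdot,\delta)$ holds throughout $\mathcal X$ with probability at least $1-\delta$. As in VSSB, all maxima below are assumed to be attained.

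### 4.1 Data Collection

Fix a nonempty set $\mathcal A\subseteq\mathcal X$ and $\delta\in(0,1)$. Starting from $\bar\sigma_0^2(x)=\sigma_0^2(x)=k(x,x)$, choose

$$
x_j\in\arg\max_{x\in\mathcal A}\bar\sigma_{j-1}(x),\qquad j=1,\dots,n.
$$

After step $j$, select new inducing points for $(x_1,\dots,x_j)$ by a $\delta_j$-accurate rule, with $\delta_j=3\delta/(\pi^2j^2)$. No observed value is consulted, so the data points and inducing points are independent of the noise.

### 4.2 Uniform Convergence

The analysis requires a comparison between the approximate and exact variances.

**Lemma 4.1.** *With $s=\sqrt{\lambda_{\max}}/\tau$, for all $x\in\mathcal X$,*

$$
(1+s)^{-1}\sigma_n(x)\le\bar\sigma_n(x)\le(1+s)\sigma_n(x).
$$

This replaces Lemma G.1 of VSSB, which asserts that $\sigma_n^2\le\bar\sigma_n^2\le(1+s^2)\sigma_n^2$. Both of those inequalities can fail, as a two-point example in Appendix E shows. The correction affects only constants in their rates. Xun (2026) also notes that the sparse variance can lie on either side of the exact one, and Calandriello et al. (2019) prove a two-sided comparison for their sampling scheme.

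**Theorem 4.2.** *Collect the data as in Section 4.1, and let Assumptions 3.3 and 3.4 hold. With probability at least $1-\delta$, for all $x\in\mathcal A$,*

$$
|f(x)-\bar\mu_n(x)|\le w_n(x,\delta/4)\le K\sqrt{\frac{\gamma_k(n)\,\ell_n(\delta)}n}.
$$

*The constant $K$ depends only on $C_k,R,\tau,k_{\max}$ and, in the continuous case, $c$.*

The choice $\mathcal A=\mathcal X$ gives Theorems 4.1 and 4.2 of VSSB. The lemma and the theorem are proved in Appendix E.

## 5. Black-Box Optimization with Sparse Models

Suppose that a learner queries $f$ at $N$ successive points. Its regret is $\mathcal R(N)=\sum_{j=1}^N(f(x^*)-f(x_j))$, where $x^*$ maximizes $f$.

### 5.1 The S-BPE Algorithm

The Sparse Batched Pure Exploration (S-BPE) algorithm of VSSB uses batch lengths $N_i=\lceil\sqrt{NN_{i-1}}\rceil$, with $N_0=1$. Let $B$ be the number of batches needed to reach $N$ queries; the last batch is truncated if necessary.

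The first candidate set is $\mathcal X_1=\mathcal X$. Batch $i$ runs the procedure of Section 4.1 afresh, with $(\mathcal A,n,\delta)$ replaced by $(\mathcal X_i,N_i,\delta/B)$. From the data of this batch alone, it forms

$$
u_i=\bar\mu_{N_i}+w_{N_i}\big(\cdot,\tfrac\delta{4B}\big),\qquad l_i=\bar\mu_{N_i}-w_{N_i}\big(\cdot,\tfrac\delta{4B}\big).
$$

It then retains the candidates $\mathcal X_{i+1}=\{x\in\mathcal X_i:u_i(x)\ge\max_{\mathcal X_i}l_i\}$.

### 5.2 Regret Bound

**Theorem 5.1.** *Let $N\ge4$, and let Assumptions 3.3 and 3.4 hold. Then $B\le\lceil\log_2\log_2N\rceil+1$. In either domain setting of Section 4, with probability at least $1-\delta$, S-BPE satisfies*

$$
\mathcal R(N)\le4C_k\sqrt{k_{\max}N}+8KB\sqrt{N\gamma_k(N)\,\ell_N(\delta/B)}=\tilde{\mathcal O}\Big(\sqrt{N\gamma_k(N)\,\ell_N(\delta)}\Big).
$$

This gives Theorems 5.2 and 5.3 of VSSB. See Appendix F for the proof.

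## 6. Conclusion

The confidence theorem for sparse kernel-based regression follows from two substitutions into a single reproducing identity. The resulting proof needs no theory of exact GP posteriors and gives narrower intervals. Further substitutions into the same identity supply the continuity estimate and the variance comparison required for regression and optimization.

---

## A. Proof of Theorem 3.1 (Reproducing Identity)

Write $\rho_x=\rho(x,\cdot)$, and note that $\rho_x$ vanishes on $Z$. The reproducing property gives

$$
\langle g,\rho_x\rangle=g(x)-\tilde g(x). \tag{6}
$$

Likewise, (2) gives $\langle g,h_x\rangle=\langle g,\rho_x\rangle+\tau^2k_Z(x)^\top M^{-1}g_Z$. Since $\tilde g_X=k_{XZ}k_{ZZ}^{-1}g_Z$, we obtain

$$
\langle g,h_x\rangle+V(x)^\top\tilde g_X
=g(x)-\tilde g(x)+k_Z(x)^\top M^{-1}\underbrace{(\tau^2k_{ZZ}+k_{ZX}k_{XZ})}_{M}k_{ZZ}^{-1}g_Z=g(x).
$$

This is (3). Next, $(h_x)_Z=\tau^2k_{ZZ}M^{-1}k_Z(x)$, and multiplying by $k_{XZ}k_{ZZ}^{-1}$ gives (4). Taking $g=h_x$ in (3) gives (5). ∎

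## B. Proof of Theorem 3.5 (Confidence Intervals)

Since $\rho_{x'}$ vanishes on $Z$, (6) gives $\langle\rho_{x'},\rho_x\rangle=\rho(x,x')$. Hence, for all $g\in\mathcal H_k$ and $v\in\mathbb R^n$,

$$
\big|v^\top(g-\tilde g)_X\big|=\Big|\Big\langle g,\sum_iv_i\rho_{x_i}\Big\rangle\Big|\le\|g\|\sqrt{v^\top\rho_{XX}v}\le\sqrt{\lambda_{\max}}\,\|g\|\,|v|. \tag{7}
$$

Condition on $(X,Z)$, which fixes $V=V(x)$ and leaves the law of $E$ unchanged. Put $t=R\sqrt{2\log(1/\delta)}$. For a unit vector $v$, Assumption 3.4 and Markov's inequality with $\eta=t/R^2$ give $\Pr[v^\top E>t]\le e^{\eta^2R^2/2-\eta t}=\delta$. Thus, with probability at least $1-\delta$ (and surely if $V=0$),

$$
-V^\top E\le t|V|. \tag{8}
$$

On this event,

$$
\begin{aligned}
f(x)-\bar\mu_n(x)&=\langle f,h_x\rangle-V^\top(f-\tilde f)_X-V^\top E &&\text{by (3)}\\
&\le C_k\|h_x\|+\frac{C_k\sqrt{\lambda_{\max}}+t}{\tau}\cdot\tau|V| &&\text{by (7) and (8)}\\
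&\le\beta_*(\delta)\,\bar\sigma_n(x) &&\text{by Cauchy–Schwarz and (5).}
\end{aligned}\tag{9}
$$

Replacing $(f,E)$ by $(-f,-E)$ gives the other bound. ∎

## C. Other Noise Distributions and Sharpness

The noise enters Appendix B only through (8). Suppose that $t\ge0$ satisfies $\Pr[v^\top E>t]\le\delta$ for all unit vectors $v$. Then Theorem 3.5 holds with the multiplier

$$
b_t=\sqrt{C_k^2+(C_k\sqrt{\lambda_{\max}}+t)^2/\tau^2}.
$$

**Light-tailed noise.** Suppose that the independent noise terms satisfy $\mathbb E[e^{\eta\epsilon_i}]\le e^{\xi_0\eta^2/2}$ only for $|\eta|\le\eta_0$. Set $\xi=\max\{\xi_0,2\log(1/\delta)/\eta_0^2\}$ and $t=\sqrt{2\xi\log(1/\delta)}$. Then $\eta=t/\xi\le\eta_0$, so Markov's inequality gives $\Pr[v^\top E>t]\le e^{\xi\eta^2/2-\eta t}=\delta$. This recovers the extension in Appendix E of VSSB.

**Sharpness.** For Gaussian noise of variance $R^2$ and $\delta<1/2$, we may take $t$ to be the $(1-\delta)$-quantile of $\mathcal N(0,R^2)$. In this case, $b_t$ is the smallest valid multiplier that depends only on $C_k,\lambda_{\max},\tau,R$ and $\delta$.

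To see this, take the linear kernel on a bounded subset of $\mathbb R^2$ containing the points below, and let $f$ be $C_k$ times the second coordinate. Given $\lambda\ge0$ and $L>0$, put $q=(C_k\sqrt\lambda+t)/\tau^2$, $n=m=1$, and

$$
z_1=(1,0),\qquad x_1=(L,\sqrt\lambda),\qquad x=(-qL,C_k).
$$

Then $\lambda_{\max}=\lambda$ and $M=\tau^2+L^2$. As $L\to\infty$, we have $V(x)\to-q$ and $\bar\sigma_1^2(x)\to C_k^2+\tau^2q^2=b_t^2$. Therefore

$$
\frac{f(x)-\bar\mu_1(x)}{\bar\sigma_1(x)}\longrightarrow b_t+\frac q{b_t}(\epsilon_1-t).
$$

Any smaller multiplier thus fails with probability greater than $\delta$ once $L$ is large enough.

## D. Proof of Corollary 3.7 (Uniform Confidence Intervals)

Condition on $(X,Z)$, and take the set $\mathbb X$ from Assumption 3.6 at radius $D$. For $x\in\mathcal X$, put $g=h_x-h_{[x]}$ and $\Delta=V(x)-V([x])$. By (4), $\tilde g_X=\tau^2\Delta$. Subtracting (3) at $[x]$ from (3) at $x$ gives the equality in

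$$
2\tau\|g\|\,|\Delta|\le\|g\|^2+\tau^2|\Delta|^2=g(x)-g([x])\le\frac{\|g\|}{nD}.
$$

Hence $|\Delta|\le1/(2\tau nD)$. This also holds when $g=0$, since then $\Delta=0$.

Let $t=R\sqrt{2\log(2\Gamma_n(\delta)/\delta)}$. By a union bound, (8) holds at every point of $\mathbb X$ with probability at least $1-\delta/2$. Similarly, $\max_i|\epsilon_i|\le R\sqrt{2\log(4n/\delta)}$ with probability at least $1-\delta/2$, in which case $|E|\le\tau D$. On the intersection of these events, we claim that

$$
-V(x)^\top E\le t|V(x)|+\frac1n\qquad\text{for all }x\in\mathcal X.
$$

If $|E|\le t$, this follows from Cauchy–Schwarz. Otherwise, (8) at $[x]$ gives

$$
-V(x)^\top E-t|V(x)|\le(|E|+t)|\Delta|\le2\tau D|\Delta|\le\frac1n.
$$

Using the claim in place of (8) in (9) proves the upper bound. The lower bound follows by changing signs. ∎

## E. Proofs of Lemma 4.1 and Theorem 4.2 (Regression)

**Proof of Lemma 4.1.** Fix $x$, and abbreviate $h=h_x$, $V=V(x)$, $W=W(x)$ and $p=k_n(x,\cdot)$. The definitions in Section 2.1 give

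$$
g(x)=\langle g,p\rangle+W^\top g_X\quad(g\in\mathcal H_k),\qquad p_X=k_X(x)-k_{XX}W=\tau^2W. \tag{10}
$$

Taking $g=p$ shows that $\sigma_n^2(x)=\|p\|^2+\tau^2|W|^2$. Together with (5) and Cauchy–Schwarz, this gives

$$
S:=\langle h,p\rangle+\tau^2V^\top W\le\sigma_n(x)\bar\sigma_n(x).
$$

Now take $g=p$ in (3) and $g=h$ in (10). Since $p_X=\tau^2W$ and $\tilde h_X=\tau^2V$, we obtain

$$
\sigma_n^2(x)=S-V^\top(p-\tilde p)_X,\qquad \bar\sigma_n^2(x)=S+W^\top(h-\tilde h)_X.
$$

By (7), each correction term has absolute value at most $s\,\sigma_n(x)\bar\sigma_n(x)$. Both variances are therefore at most $(1+s)\sigma_n(x)\bar\sigma_n(x)$, which proves the lemma. ∎

**A counterexample to the earlier comparison.** Take the linear kernel with $\tau=1$, $x_1=z_1=(1,0)$ and $x_2=(1,1)$, so that $m=1$, $n=2$ and $\lambda_{\max}=1$. At a point $(a,b)$, the variances are

$$
\bar\sigma_2^2=\frac{a^2}3+b^2,\qquad \sigma_2^2=\frac{2a^2-2ab+3b^2}5.
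$$

Thus $\bar\sigma_2^2(x_1)=1/3<2/5=\sigma_2^2(x_1)$, while $\bar\sigma_2^2(x_2)=4/3>6/5=2\sigma_2^2(x_2)$.

**Proof of Theorem 4.2.** The first inequality holds throughout $\mathcal X$ with probability at least $1-\delta/2$, by Section 3.2. Since $\sum_j\delta_j\le\delta/2$, all steps achieve $\lambda_{\max}\le\tau^2$ with probability at least $1-\delta/2$. We work on the intersection of these events.

Exact variances decrease as points are added. Lemma 4.1 and the sampling rule therefore give, for $x\in\mathcal A$ and $j\le n$,

$$
\bar\sigma_n(x)\le2\sigma_n(x)\le2\sigma_{j-1}(x)\le4\bar\sigma_{j-1}(x)\le4\bar\sigma_{j-1}(x_j)\le8\sigma_{j-1}(x_j).
$$

Put $a_j=\sigma_{j-1}^2(x_j)\le k_{\max}$. Taking successive Schur complements gives $\det(I+\tau^{-2}k_{XX})=\prod_j(1+a_j/\tau^2)$. Also, $u/(1+u)\le\log(1+u)$ gives $a_j\le(\tau^2+k_{\max})\log(1+a_j/\tau^2)$. Consequently,

$$
\bar\sigma_n^2(x)\le\frac{64}n\sum_{j=1}^na_j\le\frac{128(\tau^2+k_{\max})\gamma_k(n)}n.
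$$

By (1) and $\lambda_{\max}\le\tau^2$, the multiplier in $w_n(x,\delta/4)$ is $\mathcal O(\sqrt{\ell_n(\delta)})$. In the continuous case, this uses $\log(8\Gamma_n(\delta/4)/\delta)=\mathcal O(d\log(2n/\delta))$. Finally, the product formula shows that $\gamma_k$ is nondecreasing, so $\gamma_k(n)\ge\frac12\log(1+k_{\max}/\tau^2)>0$. The terms $2/\sqrt n$ and $2/n$ can thus be absorbed into the constant $K$. ∎

## F. Proof of Theorem 5.1 (Optimization)

By induction, $N^{1-2^{-i}}\le N_i\le N$. Hence $N_i\ge N/2$ once $i\ge\log_2\log_2N$, which gives the bound on $B$.

Conditionally on the earlier batches, the set $\mathcal X_i$ is fixed and the noise in batch $i$ satisfies Assumption 3.4. Apply Theorem 4.2 with confidence parameter $\delta/B$, and take a union bound over the batches. With probability at least $1-\delta$, for all $i<B$ and $x\in\mathcal X_i$,

$$
l_i(x)\le f(x)\le u_i(x),\qquad u_i(x)-l_i(x)\le2r_i,\qquad\text{where }r_i=K\sqrt{\frac{\gamma_k(N)\,\ell_N(\delta/B)}{N_i}}.
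$$

On this event, $x^*$ is never removed. Indeed, if $x^*\in\mathcal X_i$, then $u_i(x^*)\ge f(x^*)\ge f(x)\ge l_i(x)$ for all $x\in\mathcal X_i$. Every $x\in\mathcal X_{i+1}$ therefore satisfies

$$
f(x)\ge u_i(x)-2r_i\ge l_i(x^*)-2r_i\ge f(x^*)-4r_i.
$$

Since $N_{i+1}\le2\sqrt{NN_i}$, batch $i+1$ contributes at most $8K\sqrt{N\gamma_k(N)\ell_N(\delta/B)}$ to the regret. The first batch has at most $2\sqrt N$ queries, and each costs at most $2C_k\sqrt{k_{\max}}$ by the reproducing property. Summing over the batches proves the theorem. ∎
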